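\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{coro}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{example}[defi]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Sym}{\mathfrak{S}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\thispagestyle{empty}
\noindent
{\bf\Large A note on gaussian distributions and order statistics in $n!$ orthonormal bases}

\vspace{0.6cm}
\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small {\bf Abstract.} Let $n\ge2$ and $1\le N<n!$. For any $N$ orthonormal bases of $\R^n$ and any finite set of hyperplanes through the origin, we construct a nongaussian random vector whose projections on the hyperplanes are standard gaussian and whose order statistics, in each of the bases, have the joint law of those of a standard normal sample. The vector can even be confined to a Borel set of gaussian measure at most $N/n!$. This bound is best possible when $N=n!/(n-k)!$ for some $k$. On the other hand, we exhibit $n!$ orthonormal bases in which the laws of the order statistics determine every probability measure in $\R^n$.}

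\vspace{0.4cm}
\noindent
{\small AMS 2020 subject classification: primary, 60E05, 62E10; secondary, 62G30, 20F55}

\section{Introduction}

Following examples of E. Nelson (see \cite{F}) and of G.G. Hamedani and M.N. Tata \cite{HT}, B.G. Manjunath and K.R. Parthasarathy \cite{MP} showed that standard gaussian marginals on finitely many hyperplanes never force a distribution in $\R^n$ to be gaussian, whereas infinitely many do. Their Example 2.5, for even $n$ and a special set of hyperplanes, has a further property: every symmetric function of the coordinates keeps its law. Equivalently, the order statistics of the coordinates are jointly distributed as those of a standard normal sample. This property refers to one orthonormal basis, or \emph{frame}, and we ask in how many prescribed frames it can be arranged at once. The case of hyperplanes suggests that any finite number should be possible. The answer turns out to be $n!-1$.

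Given any $N$ frames, $1\le N<n!$, and any finite set of hyperplanes through the origin, we construct in Section 2 nongaussian densities with gaussian order statistics in all the frames and standard gaussian marginals on all the hyperplanes. They are of two kinds: (1) analytic, even and log-concave densities of the form introduced in \cite{MP}; (2) densities which vanish outside a Borel set of gaussian measure at most $N/n!$. For large $n$, therefore, even $2^n$ frames cannot distinguish the gaussian law from one which is almost singular to it.

In Section 3 we show that the construction can be pushed no further. We write down $n!$ frames in which the laws of the order statistics determine every probability measure, without any condition on moments or support. Almost every choice of $n!$ rotations has the same property. Subfamilies of our frames show that the bound $N/n!$ in (2) is attained for $N=1,\ n,\ n(n-1),\dots$. When the permutations are replaced by a finite reflection group $G$ fixing a nonzero vector, the critical number of frames is $|G|$. Finally, the threshold depends on orthogonality: the standard basis and one suitable oblique basis determine every absolutely continuous law.

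The closest earlier uniqueness result known to us is that of K. Gr\"ochenig and Ph. Jaming \cite{GJ}, who extend work of N. Lev and P. Sj\"olin on the circle. They prove that two generic hyperplane projections determine a measure on a quadric. On a sphere, such a projection carries the same information as the average over one reflection \cite[Lemma 2.2]{GJ}. Their theorem thus gives the case $|G|=2$ of our uniqueness statement, which includes order statistics for $n=2$. We know of no earlier result on the number of frames needed for order statistics when $n\ge3$, beyond the failure of a single frame. For hyperplane marginals alone, densities carried by small sets are provided by S. Gutmann, J.H.B. Kemperman, J.A. Reeds and L.A. Shepp \cite{GKRS}.

The number $n!$ is suggested by a count, since one frame imposes one linear equation for every $n!$ values of the density. For measurable unknowns such a count can be misleading, as is shown by the treeings of G. Kun \cite{K} and by our oblique example. We justify it by working with polynomials. The proof of (2) adapts three known ideas: H.J. Landau's count of concentrated functions \cite{L}, the existence of flat polynomials in subspaces of proportional dimension (see \cite{T} for the trigonometric case), and rounding by a random walk as in \cite{LM}. Uniqueness rests on the observation that certain infinitesimal rotations act, to leading order, as multiplication by the coordinates. The passage to generic rotations, one degree at a time, is as in C.T. Conley, J. Greb\'{\i}k and O. Pikhurko \cite{CGP}.

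\section{Perturbations of the gaussian density which preserve order statistics}

Throughout, $n\ge2$ and $\gamma$ is the standard gaussian measure in $\R^n$, with density $\varphi$. We write $B_R$ for the closed ball of radius $R$ about $0$ and $\Sym$ for the group of permutation matrices. For a finite group $G$ of $n\times n$ matrices, a function $f$ and a measure $\mu$, put
\[
E_Gf=\frac1{|G|}\sum_{g\in G}f\circ g,\qquad E_G\mu=\frac1{|G|}\sum_{g\in G}\mu\circ g^{-1}.
\]
Since $|\det g|=1$, the measure $E_G\mu$ has density $E_Gf$ whenever $\mu$ has density $f$. Two probability measures $\mu,\nu$ agree on all bounded $G$-invariant Borel functions if and only if $E_G\mu=E_G\nu$. Note also that
\begin{equation}\label{dom}
\mu\le|G|\,E_G\mu .
\end{equation}

We identify a basis with the invertible matrix $U$ for which $Ux$ is the vector of coordinates of $x$. Frames are then orthogonal matrices. The functions of the order statistics of $Ux$ are exactly the functions invariant under $U^{-1}\Sym U$. Hence the order statistics in the basis $U$ have the same joint law under $\mu$ and $\nu$ if and only if
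\begin{equation}\label{os}
E_{U^{-1}\Sym U}\,\mu=E_{U^{-1}\Sym U}\,\nu .
\end{equation}
If $U$ is a frame and (\ref{os}) holds with $\nu=\gamma$, we say that $\mu$ has \emph{gaussian order statistics} in $U$.

For the rest of this section fix $(n-1)$-dimensional subspaces $S_1,\dots,S_M$ of $\R^n$ and finite subgroups $G_1,\dots,G_N$ of $O(n)$, where $N\ge1$ and no $G_j$ contains $-I$. Put
\[
\kappa=\sum_{j=1}^N\frac1{|G_j|}.
\]
For order statistics in $N$ frames we have $\kappa=N/n!$.

\begin{defi}
A probability density $f$ in $\R^n$ is admissible if $E_{G_j}f=\varphi$ almost everywhere for every $j$ and its marginal on every $S_i$ is standard gaussian.
\end{defi}

By (\ref{dom}), an admissible density satisfies $0\le f\le|G_1|\varphi$ almost everywhere.

Let $\cP_d$ be the space of real homogeneous polynomials of degree $d$ in $\R^n$, so that $\dim\cP_d\sim d^{n-1}/(n-1)!$. Let $\cP_d^G$ be the subspace of $G$-invariant ones. The trace of $p\mapsto p\circ g$ on $\cP_d$ is the coefficient of $t^d$ in $1/\det(I-tg)$. If $g$ is orthogonal and $g\ne\pm I$, the poles of this function lie on the unit circle and have order at most $n-1$, so the trace is $O(d^{n-2})$. Taking the trace of the projection $E_{G_j}$ gives
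\begin{equation}\label{count}
\sum_{j=1}^N\dim\cP_d^{G_j}=\kappa\dim\cP_d+O(d^{n-2}).
\end{equation}
This count is enough for examples of the first kind.

\begin{theo}\label{analytic}
If $\kappa<1$, there is a nongaussian admissible density which is real analytic, even and log-concave.
\end{theo}

\begin{proof}
On $P\in\cP_d$ impose the conditions $E_{G_j}P=0$ for all $j$ and $P=0$ on every $S_i$. By (\ref{count}) they amount to at most $\kappa\dim\cP_d+O(d^{n-2})$ linear equations. So there is a solution $P\ne0$ of some even degree $d\ge4$.

Fix $0<\sigma<1$. By \cite[Theorem 2.2]{MP}, for small $\varepsilon>0$ the function
\[
\Phi(t)=e^{-|t|^2/2}+\varepsilon\,e^{-\sigma^2|t|^2/2}P(t)
\]
is the characteristic function of a density $f(x)=\varphi(x)\{1+\varepsilon Q(x)e^{-c|x|^2}\}$, where the polynomial $Q$ and the constant $c>0$ do not depend on $\varepsilon$. We have $E_{G_j}\Phi(t)=e^{-|t|^2/2}$ everywhere and $\Phi(t)=e^{-|t|^2/2}$ on each $S_i$. Since the Fourier transform commutes with orthogonal maps, $f$ is admissible and even. It has mean $0$ and covariance $I$ but differs from $\varphi$, so it is not gaussian. The Hessian of $\log f$ is $-I+O(\varepsilon)$ uniformly in $x$, which gives log-concavity for small $\varepsilon$.
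\end{proof}

To move far from $\varphi$ we shall add many perturbations in succession. Each must be very small where the current density is small, and its mean square must be comparable to the square of its supremum. We obtain them from polynomials on the unit sphere $\Sph$ of $\R^{n+1}$.

Let $\omega$ be the uniform probability measure on $\Sph$. Let $V_D$ be the space of restrictions to $\Sph$ of real polynomials of degree at most $D$. We use the following standard facts (see \cite{C,SW}). The dimension $\ell_D$ of $V_D$ satisfies $\ell_D\sim2D^n/n!$. The space $V_D$ is spanned by the eigenfunctions of the Laplacian with eigenvalue at most $D(D+n-1)$. Its reproducing kernel in $L^2(\omega)$ is $Z_D(\xi\cdot\zeta)$, where $Z_D$ is a polynomial of degree $D$ with $|Z_D|\le\ell_D$ on $[-1,1]$.

We also use Weyl's law \cite[Chapter I]{C}. On a compact $n$-dimensional Riemannian manifold with smooth, possibly empty, boundary, the number of Dirichlet eigenvalues not exceeding $\lambda$ is asymptotic to $\lambda^{n/2}$ times the volume times a constant depending only on $n$.

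\begin{lemma}\label{local}
Let $\Omega\subset\Sph$ be open, $0<\alpha<\omega(\Omega)$ and $\eta>0$. For all large $D$ there is a subspace $W\subset V_D$ with $\dim W\ge\alpha\ell_D$ such that $|h(\xi)|\le\eta\|h\|_\infty$ whenever $h\in W$ and $\xi\notin\Omega$.
\end{lemma}

\begin{proof}
By Vitali's covering theorem there is a finite union $\Omega_0$ of open caps, with disjoint closures contained in $\Omega$, such that $\omega(\Omega_0)>\alpha$. Choose $0<b<1$ with $b^n\omega(\Omega_0)>\alpha$. Let $W_0$ be the span of the Dirichlet eigenfunctions of $\Omega_0$ with eigenvalue at most $b^2D^2$, extended by zero. Weyl's law for $\Omega_0$ and for $\Sph$ gives $\dim W_0/\ell_D\to b^n\omega(\Omega_0)$.

Let $m=\lfloor\sqrt D\rfloor$ and let $\Pi$ be the orthogonal projection on $V_{D-2m}$. Every $u\in W_0$ lies in the Sobolev space $H^1(\Sph)$, and
\[
(D-2m)^2\|u-\Pi u\|_2^2\le\|\nabla u\|_2^2\le b^2D^2\|u\|_2^2 .
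\]
So for large $D$ we have $\|\Pi u\|_2\ge c\|u\|_2$ on $W_0$, with $c>0$ depending only on $b$. Define
\[
Tu(\xi)=\int_\Sph Z_{D-m}(\xi\cdot\zeta)\Bigl(\frac{1+\xi\cdot\zeta}{2}\Bigr)^m u(\zeta)\,\omega(d\zeta).
\]
This operator is self-adjoint and has its range in $V_D$. If $u\in V_{D-2m}$, the product of the last two factors belongs to $V_{D-m}$ as a function of $\zeta$, and the reproducing property gives $Tu=u$. Thus $T\Pi=\Pi$, and on taking adjoints $\Pi T=\Pi$. Consequently
\begin{equation}\label{below}
\|Tu\|_\infty\ge\|Tu\|_2\ge\|\Pi u\|_2\ge c\|u\|_2,\qquad u\in W_0 .
\end{equation}

There is $q<1$ such that $(1+\xi\cdot\zeta)/2\le q$ for all $\xi\notin\Omega$ and $\zeta\in\Omega_0$. For such $\xi$ and $u\in W_0$,
\[
|Tu(\xi)|\le\ell_Dq^m\|u\|_2\le c^{-1}\ell_Dq^m\|Tu\|_\infty .
\]
Now $\ell_Dq^m\to0$, and $T$ is injective on $W_0$ by (\ref{below}). So we may take $W=TW_0$.
\end{proof}

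\begin{lemma}\label{flat}
There is $c_n>0$ with the following property. If $D\ge1$, $\delta>0$ and $W\subset V_D$ is a subspace with $\dim W\ge\delta\ell_D$, then some $h\in W$ satisfies
\[
\|h\|_\infty\le2,\qquad\omega\{|h|\ge\tfrac12\}\ge c_n\delta .
\]
\end{lemma}

\begin{proof}
On a great circle, $h\in V_D$ is a trigonometric polynomial of degree at most $D$. By Bernstein's inequality, $h$ is Lipschitz with constant $D\|h\|_\infty$ for the geodesic distance. Let $\Lambda\subset\Sph$ be a maximal set of points with mutual distances at least $1/(2D)$. Every point of $\Sph$ is within $1/(2D)$ of $\Lambda$, so $\|h\|_\infty\le2\max_\Lambda|h|$.

It follows that $\{h\in W:\max_\Lambda|h|\le1\}$ is a compact polytope. Let $h$ be a vertex. Then $\|h\|_\infty\le2$, and $|h|=1$ at no fewer than $\dim W$ points of $\Lambda$. The open caps of radius $1/(4D)$ about these points are disjoint, and $|h|\ge\frac12$ on them. Each has measure at least $c_n/\ell_D$ for a suitable $c_n>0$.
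\end{proof}

We now return to $\R^n$. For $R>0$ let $\pi_R(\xi)=R(\xi_1,\dots,\xi_n)$, and let $\omega_R$ be the image of $\omega$ under $\pi_R$. It is an absolutely continuous measure on $B_R$. Since $\gamma$ is a projection of the standard gaussian measure in $\R^{n+1}$,
\begin{equation}\label{mix}
\gamma=\int_0^\infty\omega_R\;\chi(dR),
\end{equation}
where $\chi$ is the law of the length of a standard gaussian vector in $\R^{n+1}$.

Let $\cC$ be the set of continuous, everywhere positive admissible densities. It contains $\varphi$ and is bounded in $L^2(\R^n)$. For $f\in\cC$ put
\[
\rho(f)=\sup\{\|u\|_{L^2(\R^n)}: f+u\in\cC,\ f-u\in\cC\}.
\]

\begin{lemma}\label{step}
Given $R,\varepsilon,\delta>0$, there is $c>0$ such that $\rho(f)\ge c$ for every $f\in\cC$ with $\omega_R\{f>\varepsilon\}>\kappa+2\delta$.
\end{lemma}

\begin{proof}
For $h\in V_D$ define $p_h$ by
\[
p_h(\pi_R\xi)=h(\xi_1,\dots,\xi_n,\xi_{n+1})+h(\xi_1,\dots,\xi_n,-\xi_{n+1}).
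\]
Only even powers of $\xi_{n+1}$ occur on the right, so $p_h$ is a polynomial of degree at most $D$ in $\R^n$. Put
\[
w(x)=(1-|x|^2/R^2)_+,\qquad u_h=w\,p_h .
\]
Call $h$ \emph{neutral} if $E_{G_j}u_h=0$ for all $j$ and the marginal of $u_h$ on each $S_i$ vanishes.

We count these linear conditions. As $w$ is radial, the first group says that $E_{G_j}p_h=0$ for all $j$. Summing (\ref{count}) over $d\le D$, we see that it consists of at most $(\kappa/2+o(1))\ell_D$ equations. Next let $a$ be a unit normal to $S_i$ and $y\in S_i$. The integral $\int w(y+sa)s^r\,ds$ vanishes for odd $r$, and for even $r$ it is a constant multiple of $(R^2-|y|^2)_+^{(r+3)/2}$. Hence the marginal of $u_h$ on $S_i$ is $(R^2-|y|^2)_+^{3/2}$ times a polynomial of degree at most $D$ on $S_i$. Its vanishing imposes $O(D^{n-1})$ equations. The neutral $h$ therefore form a subspace of codimension at most $(\kappa/2+o(1))\ell_D$.

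Let $f$ be as in the statement. The open set
\[
\Omega=\{\xi\in\Sph:\ \xi_{n+1}>0,\ f(\pi_R\xi)>\varepsilon\}
\]
has $\omega(\Omega)>\kappa/2+\delta$. Choose $0<\eta\le\frac18$ with $\varepsilon\eta<\min_{B_R}f$, and apply Lemma \ref{local} with $\alpha=\kappa/2+\delta$. For large $D$, the neutral elements of $W$ form a space of dimension at least $\delta\ell_D/2$. Lemma \ref{flat} then gives a neutral $h$ with
\[
\|h\|_\infty\le2,\qquad |h|\le2\eta\ \text{ off }\Omega,\qquad\omega\{|h|\ge\tfrac12\}\ge c_n\delta/2 .
\]
Put $u=\varepsilon u_h/4$. This function is continuous and vanishes outside $B_R$. Where $f>\varepsilon$ we have $|u|\le\varepsilon<f$. At any other point of $B_R$ the preimages under $\pi_R$ lie outside $\Omega$, so $|u|\le\varepsilon\eta<f$. As $h$ is neutral, $\int u=0$ and $f\pm u\in\cC$.

It remains to bound $u$ from below. Since $2\eta\le\frac14$, the set $\{|h|\ge\frac12\}$ lies in $\Omega$, while $|h|\le\frac14$ on the lower hemisphere. The image $Y$ of this set under $\pi_R$ therefore satisfies $\omega_R(Y)\ge c_n\delta$, and $|p_h|\ge\frac14$ on $Y$. The finite measure $\omega_R$ is absolutely continuous with respect to $w^2dx$. Hence $\int_Yw^2dx\ge\tau$ for some $\tau>0$ depending only on $n,R,\delta$. We conclude that $\rho(f)\ge\|u\|_2\ge\varepsilon\sqrt\tau/16$. Although $\eta$ and $D$ depend on $f$, this bound does not.
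\end{proof}

\begin{theo}\label{small}
There is an admissible density $f$ with $\gamma\{f>0\}\le\kappa$.
\end{theo}

\begin{proof}
For each $f\in\cC$ choose $u(f)$ with $f\pm u(f)\in\cC$ and $\|u(f)\|_2\ge\rho(f)/2$. Let $s_0,s_1,\dots$ be independent symmetric random signs, and define
\[
F_0=\varphi,\qquad F_{k+1}=F_k+s_k\,u(F_k).
\]
Each $F_k$ takes finitely many values, all in $\cC$. The increments are orthogonal in mean square, so for $l<k$
\[
\mathbb{E}\|F_k-F_l\|_2^2=\sum_{r=l}^{k-1}\mathbb{E}\|u(F_r)\|_2^2 .
\]
The left side is bounded, whence $\sum_r\mathbb{E}\|u(F_r)\|_2^2<\infty$. Thus $\rho(F_k)\to0$ almost surely. Moreover $(F_k)$ is Cauchy in mean square, so a subsequence converges almost surely in $L^2(\R^n)$. Fixing a suitable realization and passing to a further subsequence, we get $f_k\in\cC$ and a Borel function $f\ge0$ with
\[
\rho(f_k)\to0,\qquad f_k\to f\quad\text{almost everywhere.}
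\]
As $f_k\le|G_1|\varphi$, the convergence also holds in $L^1$, and $f$ is admissible.

Suppose $\gamma\{f>0\}>\kappa$. By (\ref{mix}) there is $R$ with $\omega_R\{f>0\}>\kappa$. Hence $\omega_R\{f>\varepsilon\}>\kappa+2\delta$ for some $\varepsilon,\delta>0$. By Fatou's lemma the same inequality holds for $f_k$ when $k$ is large. Lemma \ref{step} now contradicts $\rho(f_k)\to0$.
\end{proof}

\begin{coro}\label{lower}
Let $1\le N<n!$. Given any $N$ frames and finitely many $(n-1)$-dimensional subspaces of $\R^n$, there is a nongaussian density with gaussian order statistics in each frame and a standard gaussian marginal on each subspace. It can be chosen analytic, even and log-concave. Alternatively, it can be chosen to vanish outside a Borel set of gaussian measure at most $N/n!$.
\end{coro}

\begin{proof}
For frames $U_1,\dots,U_N$, apply Theorems \ref{analytic} and \ref{small} to $G_j=U_j^{-1}\Sym U_j$.
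\end{proof}

\begin{example}
Let $n=3$ and take any five frames. The harmonic polynomials in $\cP_8$ form a space of dimension $17$. The symmetric ones among them form a space of dimension $10-7=3$, the difference between the numbers of partitions of $8$ and of $6$ into at most three parts. Five frames thus impose at most $15$ equations. If no hyperplanes are prescribed, the polynomial $P$ in the proof of Theorem \ref{analytic} can therefore be taken of degree $8$. We shall see that for six suitable frames there is no nongaussian example of any kind.
\end{example}

\section{A characterization of distributions in $\R^n$ by their order statistics}

We say that a family of bases \emph{determines} a probability measure $\nu$ if $\mu=\nu$ is the only probability measure satisfying (\ref{os}) for every $U$ in the family. To find determining frames, we express an arbitrary polynomial as a sum of rotated invariant polynomials.

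Let $H\subset G$ be finite subgroups of $O(n)$ fixing a unit vector $\be$. Write $x=z\be+y$ with $z\in\R$ and $y\in\be^\perp$. Let $v_1,\dots,v_k\in\be^\perp$ be unit vectors fixed by $H$, not necessarily orthogonal, and put $y_i=v_i\cdot y$. Denote by $R_i(\theta)$ the rotation which fixes $\{\be,v_i\}^\perp$ pointwise and satisfies
\[
R_i(\theta)v_i=\cos\theta\,v_i+\sin\theta\,\be,\qquad R_i(\theta)\be=\cos\theta\,\be-\sin\theta\,v_i .
\]
For a multi-index $a=(a_1,\dots,a_k)$ put $|a|=\sum a_i$, $y^a=y_1^{a_1}\cdots y_k^{a_k}$ and
\begin{equation}\label{frames}
U_a(\theta)=R_k(a_k\theta)\cdots R_1(a_1\theta).
\end{equation}
A finite set $A$ of multi-indices is a \emph{lower set} if $a\in A$ and $0\le b_i\le a_i$ for all $i$ imply $b\in A$.

\begin{lemma}\label{span}
Let $A$ be a lower set. Suppose that every $H$-invariant polynomial on $\be^\perp$ can be written as $\sum_{a\in A}y^aq_a(y)$ with $G$-invariant polynomials $q_a$. Then, for all $\theta$ outside a countable set, the frames $U_a=U_a(\theta)$ satisfy
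\begin{equation}\label{sum}
\cP_d^H=\sum_{a\in A}\{p\circ U_a:\ p\in\cP_d^G\},\qquad d=0,1,2,\dots .
\end{equation}
If $\be$, the $v_i$ and the elements of $G$ have algebraic entries, this holds for every rational $\theta\ne0$.
\end{lemma}

\begin{proof}
Fix $d$. The rotations $R_i(\theta)$ commute with $H$, because $H$ fixes $\be$ and $v_i$. So $\cP_d^H$ is preserved by the operators $T_ip=p\circ R_i(\theta)$ and by their derivatives at $\theta=0$,
\[
L_i=y_i\,\partial_z-z\,\partial_{v_i}.
\]
Write $L^a=L_1^{a_1}\cdots L_k^{a_k}$. We first prove that
\begin{equation}\label{inf}
\cP_d^H=\sum_{a\in A}L^a\cP_d^G .
\end{equation}

Let $\cF_m$ consist of the elements of $\cP_d^H$ of degree at most $m$ in $y$, so that $\cF_{-1}=\{0\}$ and $\cF_d=\cP_d^H$. The first term of $L_i$ raises the degree in $y$ by one and the second lowers it by one. Hence, if $|a|\le m\le d$ and $q$ is a homogeneous $G$-invariant polynomial of degree $m-|a|$ on $\be^\perp$, then
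\begin{equation}\label{lead}
L^a\bigl(z^{d-m+|a|}q\bigr)\equiv\frac{(d-m+|a|)!}{(d-m)!}\;z^{d-m}y^aq\pmod{\cF_{m-1}} .
\end{equation}
Here $z^{d-m+|a|}q\in\cP_d^G$, and the numerical factor is not zero. Every element of $\cF_m$ is congruent modulo $\cF_{m-1}$ to $z^{d-m}r(y)$, with $r$ homogeneous of degree $m$ and $H$-invariant. By hypothesis $r=\sum_ay^aq_a$. Taking homogeneous parts, we may assume that $q_a$ is homogeneous of degree $m-|a|$, and zero if $|a|>m$. Now (\ref{lead}) shows that $\cF_m\subset\cF_{m-1}+\sum_aL^a\cP_d^G$. Induction on $m$ proves (\ref{inf}).

Since $A$ is a lower set, for $a\in A$ and $p\in\cP_d^G$ the polynomial
\[
\theta^{-|a|}(T_1-I)^{a_1}\cdots(T_k-I)^{a_k}p
\]
is a linear combination of the polynomials $T_1^{b_1}\cdots T_k^{b_k}p=p\circ U_b(\theta)$ with $b\in A$. This expansion does not require the $T_i$ to commute. The displayed polynomial lies in $\cP_d^H$ and tends to $L^ap$ as $\theta\to0$. Spanning a finite-dimensional space is an open condition, so (\ref{inf}) gives (\ref{sum}) in degree $d$ for all small $\theta\ne0$.

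Form the matrix whose columns are the coefficient vectors of $(E_Gp)\circ U_a(\theta)$, where $a\in A$ and $p$ runs over the monomials of degree $d$ in $x$. We have just shown that one of its minors of order $\dim\cP_d^H$ is not identically zero. This minor is a trigonometric polynomial in $\theta$, so it has countably many zeros. Taking the union over $d$ proves the first assertion. In the algebraic case, the minor is a nonzero Laurent polynomial in $e^{i\theta}$ with algebraic coefficients. By Lindemann's theorem $e^{i\theta}$ is transcendental for rational $\theta\ne0$, so the minor does not vanish there.
\end{proof}

\begin{lemma}\label{measure}
Let $U_a$, $a\in A$, be any frames satisfying (\ref{sum}). If probability measures $\mu,\nu$ satisfy $E_{U_a^{-1}GU_a}\mu=E_{U_a^{-1}GU_a}\nu$ for all $a\in A$, then $E_H\mu=E_H\nu$.
\end{lemma}

\begin{proof}
Let $p$ be a polynomial and $R>0$. By (\ref{sum}), $E_Hp=\sum_ap_a\circ U_a$ with $G$-invariant polynomials $p_a$. The function $1_{B_R}\cdot(p_a\circ U_a)$ is bounded and invariant under $U_a^{-1}GU_a$, so it has the same integral under $\mu$ and $\nu$. Summing over $a$ gives
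\[
\int_{B_R}p\,d(E_H\mu)=\int_{B_R}p\,d(E_H\nu).
\]
By the Weierstrass approximation theorem, the two measures agree on every $B_R$.
\end{proof}

We apply this to order statistics. Take $\be=n^{-1/2}(1,\dots,1)^T$, and let $v_i$ be the normalized projection of the $i$-th standard basis vector on $\be^\perp$. For $0\le k\le n-1$ define
\[
\mathcal{U}_k=\bigl\{R_k(a_k)\cdots R_2(a_2)R_1(a_1):\ a_i\in\{0,1,\dots,n-i\}\bigr\},
\]
the angles being in radians and $\mathcal{U}_0=\{I\}$. This is a family of $n!/(n-k)!$ frames. Let $H_k\subset\Sym$ be the group of permutations of the last $n-k$ coordinates.

\begin{theo}\label{main}
Let $\mu$ and $\nu$ be probability measures in $\R^n$ under which the order statistics have the same joint law in each frame of $\mathcal{U}_k$. Then $E_{H_k}\mu=E_{H_k}\nu$. In particular, the $n!$ frames of $\mathcal{U}_{n-1}$ determine every probability measure in $\R^n$. So does almost every $n!$-tuple of frames with respect to Haar measure on $SO(n)^{n!}$.
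\end{theo}

\begin{proof}
We check the hypothesis of Lemma \ref{span} for $G=\Sym$, $H=H_k$ and $A=\{a:0\le a_i\le n-i\}$, by an argument of E. Artin \cite{A}. Let $\cR_i$ be the ring of $H_i$-invariant polynomials in $\R^n$. It is generated by $x_1,\dots,x_i$ and the power sums of $x_{i+1},\dots,x_n$, so $\cR_i=\cR_{i-1}[x_i]$. Also, $x_i$ is a root of $\prod_{l\ge i}(t-x_l)$, which is monic of degree $n-i+1$ with coefficients in $\cR_{i-1}$. Therefore
\[
\cR_i=\sum_{r=0}^{n-i}x_i^r\,\cR_{i-1},\qquad\text{and so}\qquad\cR_k=\sum_{a\in A}x_1^{a_1}\cdots x_k^{a_k}\,\cR_0 .
\]
An $H_k$-invariant polynomial on $\be^\perp$ extends to an element of $\cR_k$ by composition with the orthogonal projection. On $\be^\perp$ the coordinate $x_i$ is a constant multiple of $y_i$. Restricting the last identity to $\be^\perp$ thus gives the hypothesis. The vectors $v_1,\dots,v_k$ are fixed by $H_k$ and all entries are algebraic. So Lemmas \ref{span} and \ref{measure} apply with $\theta=1$. This proves the first assertion, and the second follows because $H_{n-1}=\{I\}$.

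For the last assertion take $H=\{I\}$ and fix $d$. As in the proof of Lemma \ref{span}, the $n!$-tuples for which (\ref{sum}) fails in degree $d$ lie in the zero set of a minor which does not vanish at $\mathcal{U}_{n-1}$. This minor is real analytic on the connected manifold $SO(n)^{n!}$, so its zero set is null. Take the union over $d$ and apply Lemma \ref{measure}.
\end{proof}

\begin{coro}\label{sharp}
The least number of frames which determine $\gamma$ is $n!$. Moreover, let $N=n!/(n-k)!$ with $0\le k\le n-1$. If $\mu$ has gaussian order statistics in the $N$ frames of $\mathcal{U}_k$, then every Borel set $Y$ with $\mu(Y)=1$ satisfies $\gamma(Y)\ge N/n!$.
\end{coro}

\begin{proof}
The first statement combines Corollary \ref{lower} and Theorem \ref{main}. For the second, Theorem \ref{main} gives $E_{H_k}\mu=\gamma$. By (\ref{dom}) we get $1=\mu(Y)\le(n-k)!\,\gamma(Y)$.
\end{proof}

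\begin{remark}
We do not know whether the bound $N/n!$ in Corollary \ref{lower} is optimal for the remaining values of $N$. Note also the algebraic content of Theorem \ref{main}: every real polynomial in $n$ variables is a sum $\sum_{U\in\mathcal{U}_{n-1}}p_U(Ux)$ with symmetric polynomials $p_U$. By (\ref{count}), no family of fewer than $n!$ frames has this property.
\end{remark}

The same lemmas settle the question for other reflection groups.

\begin{theo}\label{refl}
Let $G\ne\{I\}$ be a finite subgroup of $O(n)$ which is generated by reflections and fixes a nonzero vector. There are $|G|$ frames $U_j$ such that the measures $E_{U_j^{-1}GU_j}\mu$ determine every probability measure $\mu$. For any nonempty family of fewer than $|G|$ frames, some nongaussian even density has the same averages as $\gamma$.
\end{theo}

\begin{proof}
Let $\be$ be a fixed unit vector of $G$, let $v_1,\dots,v_{n-1}$ be an orthonormal basis of $\be^\perp$, and take $H=\{I\}$. Let $J$ be the ideal of $\R[y_1,\dots,y_{n-1}]$ generated by the homogeneous $G$-invariants of positive degree. The group $G$ acts faithfully on $\be^\perp$ as a reflection group, so by Chevalley's theorem \cite{Ch} the ideal $J$ has codimension $|G|$.

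Fix a monomial order. Let $A$ be the set of $a$ for which $y^a$ is not the leading monomial of an element of $J$. These monomials form a basis modulo $J$, and $A$ is a lower set with $|G|$ elements. Since $J$ is homogeneous, induction on the degree shows that they generate all polynomials as a module over the invariants. Lemmas \ref{span} and \ref{measure} give the first statement. The second is Theorem \ref{analytic}, since $-I\notin G$.
\end{proof}

\begin{example}
Let $G$ be the group of sign changes of the first $n-1$ coordinates, and consider random vectors $X$ with the same law $\mu$ as $-X$. For these, knowing $E_{U^{-1}GU}\mu$ is the same as knowing the joint law of the squared coordinates of $UX$. So there are $2^{n-1}$ frames with the following property: a symmetric random vector whose squared coordinates are independent $\chi^2_1$ variables in each of them is standard gaussian. No family of $2^{n-1}-1$ frames has this property.
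\end{example}

We end by showing that the lower bound $n!$ fails for oblique bases, although each basis still imposes only one equation for every $n!$ values of a density. The proof uses the classical ping-pong argument.

\begin{theo}\label{oblique}
There is a positive definite matrix $U$ such that the two bases $I$ and $U$ determine every absolutely continuous probability measure in $\R^n$ among all probability measures.
\end{theo}

\begin{proof}
Let $u$ be a unit vector with distinct positive coordinates. For $w\in\Sym\setminus\{I\}$ the vector $wu$ is not parallel to $u$. So there is a unit vector $v\perp u$ with
\[
\beta=\min_{w\ne I}|v^Twu|=\min_{w\ne I}|u^Twv|>0 .
\]
For $K>1$ put $U=I+(K-1)uu^T+(K^{-1}-1)vv^T$. As $K\to\infty$ we have $U/K\to uu^T$ and $U^{-1}/K\to vv^T$. Call $w'U^{-1}wU$ a \emph{block} if $w,w'\in\Sym\setminus\{I\}$. Then
\[
K^{-2}\,w'U^{-1}wU\longrightarrow(v^Twu)\,(w'v)\,u^T .
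\]
Let $C=\{x:|u^Tx|\ge\beta|x|/2\}$, a cone containing $u$. The limit matrix sends each unit vector of $C$ to a multiple of $w'v$ of length at least $\beta^2/2$, and $|u^Tw'v|\ge\beta$. Hence, for large $K$, every block maps $C$ into itself and expands the vectors of $C$ by a factor at least $\lambda=\beta^2K^2/4$. Fix such a $K$ with $\lambda>(n!)^2$.

Let $\Gamma$ be the free product of $G_1=\Sym$ and $G_2=U^{-1}\Sym U$. It acts linearly on $\R^n$ and preserves Lebesgue measure. There are at most $(n!)^{2k+1}$ reduced words with exactly $k$ letters from $G_2$. Up to orthogonal factors at the two ends, each is a product of $k$ blocks, so its operator norm is at least $\lambda^k$. Therefore
\begin{equation}\label{norms}
\sum_{g\in\Gamma}\|g\|^{-1}<\infty .
\end{equation}

Fix $R>0$ and let $r(x)$ be the number of $g\in\Gamma$ with $gx\in B_R$. This function is $\Gamma$-invariant. The set $\{x\in B_R:gx\in B_R\}$ lies in a slab of width $2R/\|g\|$. So (\ref{norms}) shows that $r$ is integrable on $B_R$, and hence finite almost everywhere there. Let $Y_m=\{x\in B_R:r(x)\le m\}$. By invariance of $r$, any point of $\R^n$ lies in $gY_m$ for at most $m$ elements $g$. For $h\in L^1(\R^n)$ it follows that
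\[
\int_{Y_m}\sum_{g\in\Gamma}|h(gx)|\,dx\le m\|h\|_1 .
\]
Since $m$ and $R$ are arbitrary,
\begin{equation}\label{conv}
\sum_{g\in\Gamma}|h(gx)|<\infty\quad\text{for almost every }x .
\end{equation}

Now let $\nu$ be absolutely continuous, and let $\mu$ satisfy (\ref{os}) for both bases. By (\ref{dom}), $\mu\le n!\,E_{\Sym}\nu$, so $\mu$ is absolutely continuous too. The density $h$ of $\mu-\nu$ satisfies
\[
h(x)=-\sum_{g\in G_j\setminus\{I\}}h(gx),\qquad j=1,2,
\]
on a $\Gamma$-invariant set of full measure. Applying these two identities alternately, $k$ times in all, expresses $\pm h(x)$ as a sum of terms $h(gx)$ over distinct reduced words $g$ of length $k$. By (\ref{conv}) this sum tends to $0$ as $k\to\infty$ for almost every $x$. Hence $\mu=\nu$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{A} E. Artin, \emph{Galois Theory}, 2nd ed., Notre Dame Mathematical Lectures 2, 1944.

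\bibitem{C} I. Chavel, \emph{Eigenvalues in Riemannian Geometry}, Academic Press, 1984.

\bibitem{Ch} C. Chevalley, Invariants of finite groups generated by reflections, \emph{Amer. J. Math.} 77 (1955), 778--782.

\bibitem{CGP} C.T. Conley, J. Greb\'{\i}k and O. Pikhurko, Divisibility of spheres with measurable pieces, arXiv:2012.07567.

\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, Wiley, 1966.

\bibitem{GJ} K. Gr\"ochenig and Ph. Jaming, The Cram\'er--Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs, arXiv:1608.06738.

\bibitem{GKRS} S. Gutmann, J.H.B. Kemperman, J.A. Reeds and L.A. Shepp, Existence of probability measures with given marginals, \emph{Ann. Probab.} 19 (1991), 1781--1797.

\bibitem{HT} G.G. Hamedani and M.N. Tata, On the determination of the bivariate normal distribution from distributions of linear combinations of the variables, \emph{Amer. Math. Monthly} 82 (1975), 913--915.

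\bibitem{K} G. Kun, The measurable Hall theorem fails for treeings, arXiv:2106.02013.

\bibitem{L} H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{LM} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, \emph{SIAM J. Comput.} 44 (2015), 1573--1582.

\bibitem{MP} B.G. Manjunath and K.R. Parthasarathy, A note on gaussian distributions in $\R^n$, arXiv:1108.1647.

\bibitem{SW} E.M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press, 1971.

\bibitem{T} V.N. Temlyakov, \emph{Multivariate Approximation}, Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
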